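\documentclass[journal,draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nopt}{N_{\rm opt}^q}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}
\title{Index Coding With Erroneous Side Information on Sparse Random Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim and No studied index codes that tolerate $\delta_s$ errors in the side information of each receiver. They showed that each member of a family of disjoint $\delta_s$-cycles saves one transmission. We prove that linear codes can barely improve on this scheme on sparse random instances. Fix a finite field, $\delta_s\geq1$, and a sufficiently large average out-degree $d$, and let the number $n$ of packets grow. With high probability, the best scalar linear code saves $\Theta(d^{1+1/(2\delta_s)})$ transmissions, independently of $n$. Disjoint $\delta_s$-cycles attain this saving within a factor $12^{1/(2\delta_s)}$. Over any fixed alphabet, the saving of nonlinear codes is also bounded independently of $n$. On the same digraphs, error-free index codes save $\Omega(n/\log n)$ transmissions. The edge-deletion bound of Kim and No falls short of the optimal codelength by $\Omega(n/\log n)$, and both their independence bound and the linear program of Shannon-type inequalities fall short by $\Omega(n)$.
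\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{ndex} coding, introduced by Birk and Kol \cite{BK}, asks how many broadcast transmissions can be saved when the receivers already hold some packets. Bar-Yossef \emph{et al.} identified the optimal linear codelength with the minrank of the side information graph \cite{BBJK}, and Lubetzky and Stav showed that nonlinear codes can be much shorter \cite{LS}. The standard lower bounds for arbitrary codes come from acyclic subgraphs and from the entropy linear program of Blasiak \emph{et al.} \cite{BKL}. Typical instances were studied by Haviv and Langberg \cite{HL} and by Golovnev \emph{et al.} \cite{GRW}, who proved that a random graph of constant density has minrank $\Theta(n/\log n)$ over a fixed finite field.

Kim and No \cite{KN} introduced the index code with side information errors (ICSIE), in which up to $\delta_s$ symbols held by each receiver may be wrong. They defined $\delta_s$-cycles as the counterpart of directed cycles and showed that disjoint $\delta_s$-cycles save one transmission each. They also gave lower bounds on the codelength, from a generalized independence number and from error-free instances obtained by deleting edges. Later work related the model to network codes with link errors \cite{KN2} and considered receivers that hold noisy copies of their demands \cite{GN}. For the related storage codes on graphs, Barg and Z\'emor connected recovery from multiple erasures with bootstrap percolation \cite{BZ}. To our knowledge, these works do not determine how much an ICSIE can save on a typical instance.

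In this paper, we address this question for random digraphs of constant average out-degree $d$ and a fixed alphabet. For large $d$, we determine the optimal linear saving within a factor that does not depend on the field and tends to one as $\delta_s$ grows. Disjoint $\delta_s$-cycles are optimal within that factor. We also prove that every code, linear or not, has length $n-O(1)$. Thus tolerating one error reduces the saving from $\Omega(n/\log n)$ to a constant. Neither the lower bounds just mentioned nor Shannon-type inequalities detect this loss.

The main step passes from a linear code to a subcode in which no nonzero linear form is likely to be determined by a small random set of coordinates. The spread lemma \cite{ALWZ,FKNP} then limits the number of linear dependencies among the coordinates. This makes a first moment count over empirical distributions effective. Counts of that kind also underlie the entropy inequalities of \cite{BS}. Our construction uses a weighted second moment \cite{AP,AN}, the concentration argument of Frieze \cite{Fr}, and a recursion from bootstrap percolation \cite{JLTV}. The nonlinear bound uses the pinning technique of \cite{Mo,RT}.

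Section \ref{sec:form} formulates the problem and states the results. Section \ref{sec:lin} proves the lower bound for linear codes, and Section \ref{sec:pack} constructs the $\delta_s$-cycles. Section \ref{sec:nonlin} treats nonlinear codes, Section \ref{sec:comp} evaluates the earlier bounds, and Section \ref{sec:concl} concludes.

\section{Problem Formulation and Main Results}\label{sec:form}
\subsection{Notations}
Let $[n]=\{1,\ldots,n\}$. Logarithms are natural unless a base is shown. A $\rho$-random subset contains each element independently with probability $\rho$. The random digraph $\G_{n,d}$ on $[n]$ contains each edge $(v,w)$, $v\neq w$, independently with probability $p=d/n$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$ with all other parameters fixed. Throughout, $\delta_s\geq1$ and
\[
r=2\delta_s+1,\qquad L=\left(\frac{d^r}{r!}\right)^{1/(r-1)},\qquad \theta=\frac dL .
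\]
Then $\theta=\Theta(d^{-1/(r-1)})$ and $d\theta^{r-1}=L\theta^r=r!$.

Implied constants may depend on $r$ and on the alphabet size $q$. Estimates in terms of $d$ or $\theta$ refer to $d\to\infty$ and hold uniformly for all $n$ that are large in terms of $d$. In estimates that concern growth with the number of vertices, $d$ is a constant.

\subsection{Problem Formulation}
A sender holds $x\in\F^n$. Receiver $v\in[n]$ wants $x_v$. It holds a copy of $x_{\X_v}$ with at most $\delta_s$ wrong symbols, where $\X_v$ is the set of out-neighbors of $v$ in a digraph $\G$. A $(\delta_s,\G)$-ICSIE of length $N$ is a map $\F^n\to\F^N$ whose value always lets every receiver decode. Its \emph{saving} is $n-N$. As in \cite{KN}, $\Nopt(\delta_s,\G)$ is the least length of an $\F$-linear ICSIE.

\begin{definition}[\cite{KN}]
A $\delta_s$-cycle is a nonempty set $B\subseteq[n]$ such that $|\X_v\cap B|\geq r$ for all $v\in B$. Let $\nu(\G)$ be the maximum number of disjoint $\delta_s$-cycles. Let $\gamma(\G)$ be the maximum size of a set containing no $\delta_s$-cycle.
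\end{definition}

Let $\bar\G$ be any digraph obtained from $\G$ by deleting at most $2\delta_s$ outgoing edges at each vertex. Proposition 1 and Theorems 6 and 7 of \cite{KN} give
\begin{equation}\label{eq:KN}
\max\{\gamma(\G),\Nopt(0,\bar\G)\}\leq\Nopt(\delta_s,\G)\leq n-\nu(\G).
\end{equation}

We also consider the linear program of \cite{BKL}, written for this model. Let $b_{\rm Sh}(\G)$ be the minimum of $h(\emptyset)$ over all monotone submodular functions $h$ on the subsets of $[n]$ such that
\begin{enumerate}
\item $h([n])=n$ and $h(S\cup\{v\})\leq h(S)+1$ for all $S$ and $v$;
\item $h(S\cup\{v\})=h(S)$ whenever $|\X_v\setminus S|\leq2\delta_s$.
\end{enumerate}
Here $h(S)$ models the joint entropy of the codeword and $x_S$.

\subsection{Main Results}
\begin{theorem}\label{thm:lin}
Fix a prime power $q$ and $\delta_s\geq1$. For every fixed $d\geq d_0(q,\delta_s)$, w.h.p.\ $\G=\G_{n,d}$ satisfies
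\[
4^{-1/(2\delta_s)}L\ \leq\ \nu(\G)\ \leq\ n-\Nopt(\delta_s,\G)\ \leq\ 3^{1/(2\delta_s)}L .
\]
\end{theorem}

\begin{theorem}\label{thm:nonlin}
For every alphabet size $q\geq2$ and every $d\geq1$, there is a constant $K(q,d)$ such that w.h.p.\ every $(\delta_s,\G_{n,d})$-ICSIE with $\delta_s\geq1$, linear or not, has length at least $n-K(q,d)$.
\end{theorem}

\begin{theorem}\label{thm:comp}
Fix $\delta_s\geq1$ and a sufficiently large $d$. There is $c>0$ such that w.h.p.\ $\G=\G_{n,d}$ satisfies the following.
\begin{enumerate}
\item $\Nopt(0,\bar\G)\leq n-n/(5\log_2n)$ for every field $\F$ and every $\bar\G$ as in \eqref{eq:KN}, including $\bar\G=\G$.
\item $\gamma(\G)\leq b_{\rm Sh}(\G)\leq(1-c)n$.
\end{enumerate}
\end{theorem}

\begin{example}
For $\delta_s=1$, Theorem \ref{thm:lin} places the optimal linear saving between $\sqrt{d^3/24}$ and $\sqrt{d^3/2}$.
\end{example}

\begin{remark}
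The scale $L$ has a simple meaning. If the vertices are split into $L$ equal classes, then the expected number of classes in which a vertex has $r$ out-neighbors is about $L(d/L)^r/r!=1$.
\end{remark}

\subsection{Two Basic Lemmas}
The first lemma is contained in the proof of \cite[Theorem 1]{KN}.

\begin{lemma}\label{lem:diff}
If $x$ and $x'$ have the same codeword and $x_v\neq x'_v$, then they differ in at least $r$ positions of $\X_v$.
\end{lemma}
\begin{IEEEproof}
Otherwise, some vector is within distance $\delta_s$ of both $x_{\X_v}$ and $x'_{\X_v}$. Receiver $v$ cannot decode when it holds this vector.
\end{IEEEproof}

\begin{lemma}\label{lem:sparse}
Let $d\geq1$ and $\alpha_0=1/(20d^2)$. W.h.p., every set of $s$ vertices of $\G_{n,d}$ with $1\leq s\leq\alpha_0n$ spans fewer than $2s$ edges. In particular, every $\delta_s$-cycle has more than $\alpha_0n$ vertices.
\end{lemma}
\begin{IEEEproof}
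The expected number of violating sets of size $s$ is at most
\[
\binom ns\binom{s^2}{2s}p^{2s}\leq\left(\frac{e^3d^2s}{4n}\right)^s\leq 2^{-s}.
\]
For each fixed $s$ it tends to zero, and hence so does the sum over $s$.
\end{IEEEproof}

\section{Lower Bound for Codelength of Linear Codes}\label{sec:lin}
In this section, we prove the last inequality of Theorem \ref{thm:lin}. Put
\[
K=\lceil3^{1/(r-1)}L\rceil,\qquad \varepsilon=\frac{3^{1/(r-1)}-2.8^{1/(r-1)}}3,\qquad \rho=\frac{\varepsilon L}n .
\]

\subsection{Reduced Assignments}
An \emph{assignment} $u$ gives each $v\in[n]$ a column vector $u_v\in\F^K$. Its support is $B=\{v:u_v\neq0\}$. For $S\subseteq[n]$, let $\spn S$ be the span of $\{u_s:s\in S\}$, and let
\[
Q(S)=\bigcap_{F\subseteq S,\ |F|\leq r-1}\spn{S\setminus F}.
\]
The subspace $Q(S)$ is increasing in $S$ and equals $Q(S\cap B)$. We call $u$ \emph{valid} for $\G$ if $u_v\in Q(\X_v)$ for every $v$. The support of a nonzero valid assignment is a $\delta_s$-cycle.

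Fix one nonzero vector in each one-dimensional subspace of $\F^K$, and call these vectors \emph{points}. Rescaling does not change spans, so we take every nonzero $u_v$ to be a point. The \emph{class} of a point $y$ is $\{v:u_v=y\}$. Its size is denoted by $n_y$, and $(n_y)_y$ is the \emph{profile} of $u$.

\begin{definition}
An assignment is \emph{reduced} if it has the following two properties.
\begin{itemize}
\item (R1) Every point $y$ satisfies $(Ln_y/n)^{r-1}\leq1/2.8$.
\item (R2) Every $z\neq0$ satisfies $\Pr[z\in\spn R]\leq1/2$, where $R$ is a $\rho$-random subset of $[n]$.
\end{itemize}
\end{definition}
Both properties depend only on the profile.

\begin{lemma}\label{lem:reduce}
If $\Nopt(\delta_s,\G)\leq n-K$, then $\G$ has a nonzero reduced valid assignment.
\end{lemma}
\begin{IEEEproof}
Take $K$ independent vectors in the kernel of an optimal encoder as the rows of a matrix, and let $u_v$ be its columns. Suppose that $u_v\notin\spn{\X_v\setminus F}$ with $|F|\leq r-1$. Then some kernel vector is nonzero at $v$ and zero on $\X_v\setminus F$, contrary to Lemma \ref{lem:diff}. Thus $u$ is valid, and its vectors span $\F^K$.

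While some vector $z$ violates (R1) or (R2), apply to all the $u_v$ a linear map $\F^K\to\F^K$ whose kernel is spanned by $z$. This preserves validity and lowers $\dim\spn{[n]}$ by one.

A step for (R1) removes more than $n/(2.8^{1/(r-1)}L)$ vertices from the support. There are therefore at most $2.8^{1/(r-1)}L$ such steps. A step for (R2) lowers $\E\dim\spn R$ by more than $1/2$. This expectation never increases and is initially at most $\varepsilon L$, so there are at most $2\varepsilon L$ such steps. The total is less than $K$, and thus the final assignment is nonzero.
\end{IEEEproof}

It remains to show that w.h.p.\ no such assignment exists. Until the final proof of this section, $u$ is a fixed nonzero reduced assignment, and all estimates are uniform in $u$.

\subsection{Clusters}
We use standard facts about the matroid of the vectors $u_s$, $s\in S\subseteq B$. A \emph{circuit} is a minimal linearly dependent set. Being equal or lying in a common circuit within $S$ is an equivalence relation, whose classes are the \emph{components} of $S$. The space $\spn S$ is the direct sum of the spans of the components, so each of its vectors has a well-defined \emph{part} in each component. Let $S^*$ be the union of the components with at least $r$ vertices.

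\begin{definition}
A set $T\subseteq B$ with $r\leq|T|\leq(r+1)(K+1)$ is a \emph{cluster} if there are row vectors $h_s\in\F^{r+1}$, $s\in T$, such that the matrices $u_sh_s$ sum to zero over $T$ but over no nonempty proper subset of $T$. Let $\mu(S)$ be the maximum total size of a family of disjoint clusters in $S$.
\end{definition}

\begin{lemma}\label{lem:struct}
Let $S\subseteq B$.
\begin{enumerate}
\item Let $r\leq w\leq r+2$. If the component of $x\in S$ has at least $w$ vertices, then $x$ lies in a cluster $T\subseteq S$ with $|T|\geq w$.
\item $Q(S)=Q(S^*)$.
\item $|S^*|\leq2r^2\mu(S)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Choose $w-1$ other vertices of the component, and for each of them a circuit containing it and $x$. Let $T$ be the union of these circuits, each of which has at most $K+1$ vertices. Let $h_s$ list the coefficients of $u_s$ in the corresponding $w-1$ linear dependencies, padded with zeros. Since all the circuits contain $x$, every nonempty proper subset of $T$ meets some circuit without containing it. The corresponding column of its sum is nonzero.

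2) Let $y\in Q(S)$. Erasing a component with fewer than $r$ vertices shows that the part of $y$ in it is zero. Projecting the relation $y\in\spn{S\setminus F}$ onto $\spn{S^*}$ now gives $y\in\spn{S^*\setminus F}$ whenever $|F|\leq r-1$.

3) Let $S_0$ be the union of an optimal family of clusters, so that $|S_0|=\mu=\mu(S)$. The set $S\setminus S_0$ contains no cluster. By 1), each of its components has at most $r-1$ vertices. Put $W=\spn{S_0}\cap\spn{S\setminus S_0}$, and call a component $P$ of $S\setminus S_0$ \emph{touched} if some vector of $W$ has a nonzero part in $P$. An untouched $P$ satisfies $\spn P\cap\spn{S\setminus P}=\{0\}$. It is then a component of $S$ and is disjoint from $S^*$. Hence $|S^*|\leq\mu+(r-1)t$, where $t$ is the number of touched components.

A uniform vector of $W$ has a nonzero part in any given touched component with probability at least $1/2$. Choose $z\in W$ with at least $t/2$ nonzero parts. Write
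\[
z=\sum_{s\in I}a_su_s=-\sum_{s\in I_0}a_su_s,
\]
where $I\subseteq S\setminus S_0$ and $I_0\subseteq S_0$ are independent and all $a_s\neq0$. Then $|I|\geq t/2$ and $|I\cup I_0|\leq2K$.

Partition $I\cup I_0$ into minimal nonempty sets on which the vectors $a_su_s$ sum to zero. Each set meets $I_0$, so there are at most $\mu$ of them. Those with fewer than $r$ vertices cover at most $(r-2)\mu$ vertices of $I$. The others are disjoint clusters, and so they cover at most $\mu$ vertices. Therefore $t\leq2(r-1)\mu$, and the claim follows.
\end{IEEEproof}

To count clusters, we use the spread lemma of \cite{ALWZ,FKNP} in the following form. For a family $\mathcal F$ of sets, let $\mathcal F(A)$ consist of the members containing $A$. The family is \emph{$\kappa$-spread} if $|\mathcal F(A)|\leq\kappa^{-|A|}|\mathcal F|$ for all $A$.

\begin{lemma}[{\cite[Theorem 1.2]{MNSZ}}]\label{lem:spread}
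There is an absolute constant $C_0\geq2$ with the following property. Let $w\geq2$, and let $\mathcal F$ be a nonempty $\kappa$-spread family of sets of size at most $w$. If $C_0(\log w)/\kappa\leq\rho'\leq1$, then a $\rho'$-random set contains a member of $\mathcal F$ with probability at least $0.9$.
\end{lemma}

\begin{lemma}\label{lem:count}
Each $x\in B$ lies in at most $(C_1\rho^{-1}\log w)^{w-1}$ clusters of size $w$, where $C_1=C_0q^{2(r+1)}$.
\end{lemma}
\begin{IEEEproof}
Fix $h_x$, for which there are $q^{r+1}$ choices. For each cluster $T\ni x$ of size $w$ that admits this value, record the set $\{(s,h_s):s\in T\setminus\{x\}\}$. These sets form a family $\mathcal F$ on the ground set $B\times\F^{r+1}$. Put $\rho'=\rho/q^{r+1}$ and $\kappa=C_0(\log w)/\rho'$. It suffices to prove $|\mathcal F|\leq\kappa^{w-1}$.

Suppose not, and take an inclusion-maximal set $A$ with $|\mathcal F(A)|\geq\kappa^{-|A|}|\mathcal F|$. Then $A$ is a proper subset of a member of $\mathcal F$. By maximality, $\mathcal F'=\{A'\setminus A:A'\in\mathcal F(A)\}$ is $\kappa$-spread. By the definition of a cluster, the matrix
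\[
u_xh_x+\sum_{(s,h)\in A}u_sh
\]
has a nonzero column $z$. The matrices of every member of $\mathcal F'$ sum to the negative of this matrix. Hence the vertices of every member span $z$.

The vertices that occur in a $\rho'$-random subset of the ground set appear independently, each with probability at most $\rho$. Lemma \ref{lem:spread} thus gives $\Pr[z\in\spn R]\geq0.9$, which contradicts (R2).
\end{IEEEproof}

\subsection{First Moment Bound}
Let $\alpha=|B|/n$, and let $\N$ be a $p$-random subset of $B$.

\begin{lemma}\label{lem:mom}
Fix $\Lambda\geq1$. For $j\in\{r,r+1,r+2\}$ and $x\in B$, with the sums taken over clusters,
\begin{align}
\sum_{T\ni x,\ |T|\geq j}\Lambda^{|T|}p^{|T|-1}&=O_\Lambda(\theta^{j-1}),\label{eq:root}\\
\sum_{|T|\geq j}(\Lambda p)^{|T|}&=O_\Lambda(\alpha\theta^{j-r}),\label{eq:all}\\
\E\big[\Lambda^{|\N^*|}\one\{\N^*\neq\emptyset\}\big]&=O_\Lambda(\alpha).\label{eq:exp}
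\end{align}
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:count}, clusters of size $w$ contribute at most $\Lambda(\Lambda C_1\varepsilon^{-1}\theta\log w)^{w-1}$ to \eqref{eq:root}. For $w=j$, this is $O_\Lambda(\theta^{j-1})$. Every cluster has $\log w=O(\log d)$, so the remaining terms sum to $O_\Lambda((\theta\log d)^j)=o(\theta^{j-1})$. This proves \eqref{eq:root}. Multiplying by $p$ and summing over $x$ gives \eqref{eq:all}, because $p|B|=\alpha d$ and $d\theta^{r-1}=r!$.

By Lemma \ref{lem:struct}, the left side of \eqref{eq:exp} is at most the sum of $\prod_T(\Lambda^{2r^2}p)^{|T|}$ over all nonempty families of disjoint clusters. By \eqref{eq:all}, this is at most $\exp(O_\Lambda(\alpha))-1=O_\Lambda(\alpha)$.
\end{IEEEproof}

Call a point $y$, and the vertices of its class, \emph{heavy} if $n_y\geq\theta^{1/2}n/L$, and \emph{light} otherwise. A set $S\subseteq B$ is \emph{irregular} if it has a component with more than $r$ vertices or contains $r$ vertices of one light class. Otherwise it is \emph{regular}. Let $\ell(S)=|S^*|$ for irregular $S$, and $\ell(S)=0$ for regular $S$.

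\begin{lemma}\label{lem:reg}
Let $S$ be regular and $y\in Q(S)$. Every component of $S$ in which $y$ has a nonzero part consists of $r$ vertices of one heavy class. Consequently, $y\in Q(S')$, where $S'$ is the set of heavy vertices of $S$.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:struct} and regularity, such a component has exactly $r$ vertices. Erasing any $r-1$ of them shows that the remaining one spans the part of $y$. The $r$ vertices therefore lie in one class, which must be heavy. Any $r-1$ erasures in $S'$ leave a vertex of each such component, and these vertices span $y$.
\end{IEEEproof}

The following weights discount light points. This removes the dependence on $q$ from the final constant. For a point $y$, put
\[
\varphi(y)=\Lambda^{-\one\{y\text{ light}\}}\,\E\big[\one\{y\in Q(\N)\}\Lambda^{\ell(\N)}\big].
\]
The function $\varphi$ depends on $u$ only through its profile.

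\begin{lemma}\label{lem:phi}
There is $\Lambda=\Lambda(q,r)\geq1$ such that $\sum_y\varphi(y)\leq\alpha/2.75$ for all sufficiently large $d$.
\end{lemma}
\begin{IEEEproof}
The probability that $\N$ contains $r$ vertices of the class of $y$ is at most $(pn_y)^r/r!$. For any set $\mathcal Y$ of points,
\begin{equation}\label{eq:par}
\sum_{y\in\mathcal Y}\frac{(pn_y)^r}{r!}\leq\alpha\max_{y\in\mathcal Y}\left(\frac{Ln_y}n\right)^{r-1}.
\end{equation}
Apply \eqref{eq:par} to the light points, and use Lemma \ref{lem:struct} with \eqref{eq:all} for the components with more than $r$ vertices. It follows that $\N$ is irregular with probability $O(\alpha\theta)$.

The space $Q(\N)$ has at most $q^{|\N^*|}$ points, and it has none if $\N^*=\emptyset$. Thus
\begin{align*}
\sum_y\varphi(y)\leq{}&\E\big[(q\Lambda)^{|\N^*|}\one\{\N\text{ irregular}\}\big]
+\Lambda^{-1}\E\big[q^{|\N^*|}\one\{\N^*\neq\emptyset\}\big]\\
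&+\sum_{y\text{ heavy}}\Pr[\N\text{ regular},\ y\in Q(\N)].
\end{align*}
By \eqref{eq:exp}, we can fix $\Lambda$ so that the second term is at most $\alpha/200$. An irregular $\N$ has $\N^*\neq\emptyset$. By the Cauchy--Schwarz inequality and \eqref{eq:exp}, the first term is then $O_\Lambda(\alpha\theta^{1/2})$.

For the third term, we use Lemma \ref{lem:reg}. If $y$ has just one nonzero part, then $\N$ contains $r$ vertices of its class. By \eqref{eq:par} and (R1), this case contributes at most $\alpha/2.8$.

For the other case, fix a vertex $x$ in the class of $y$. If $y$ has at least two nonzero parts, then $x\notin\N$. Moreover, $x$ forms a circuit with any choice of one vertex from each component that carries a nonzero part. The component of $x$ in $\N\cup\{x\}$ therefore has at least $2r+1$ vertices. By Lemma \ref{lem:struct} and \eqref{eq:root} with $j=r+2$, this has probability $O(\theta^{r+1})$. There are at most $\alpha L\theta^{-1/2}$ heavy points and $L\theta^r=r!$, so this case contributes $O(\alpha\theta^{1/2})$.

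The lemma follows from $1/2.8+1/200<1/2.75$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the last inequality of Theorem \ref{thm:lin}]
Suppose that $\G$ has a nonzero reduced valid assignment. Choose one with the smallest support $B$, and let $\N_v=\X_v\cap B$. We claim that
\begin{equation}\label{eq:min}
\sum_{v\in B}\ell(\N_v)\geq|\{v\in B:v\text{ is light}\}|.
\end{equation}
For $v\in B$, let $S_v=\N_v^*$ if $\N_v$ is irregular, and let $S_v$ be the set of heavy vertices of $\N_v$ otherwise. Lemmas \ref{lem:struct} and \ref{lem:reg} give $u_v\in Q(S_v)$. If a light vertex belonged to no $S_v$, we could replace its vector by zero. The assignment would remain valid and reduced, and it would remain nonzero because $|B|>r$. This contradicts minimality and proves \eqref{eq:min}.

Now fix a reduced assignment $u$, and let $\G=\G_{n,d}$. The indicator that $u$ is valid and satisfies \eqref{eq:min} is at most
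\[
\prod_{v\in B}\one\{u_v\in Q(\N_v)\}\,\Lambda^{\ell(\N_v)-\one\{u_v\text{ light}\}} .
\]
The sets $\N_v$ are independent, and $\N_v$ is distributed as $\N$ conditioned on $v\notin\N$. The expectation of the product is thus at most
\[
(1-p)^{-n}\prod_{v\in B}\varphi(u_v)\leq e^{2d}\prod_{v\in B}\varphi(u_v).
\]
For support size $s$, there are at most $(s+1)^{q^K}$ profiles and $(en/s)^s$ supports. Once both are fixed, the sum of $\prod_v\varphi(u_v)$ over assignments is at most $(\sum_y\varphi(y))^s\leq(s/(2.75n))^s$.

By Lemma \ref{lem:sparse}, only $s>\alpha_0n$ needs to be considered. The total is at most
\[
e^{2d}\sum_{s>\alpha_0n}(s+1)^{q^K}\left(\frac e{2.75}\right)^s,
\]
which tends to zero. By Lemma \ref{lem:reduce}, w.h.p.\ $n-\Nopt(\delta_s,\G)\leq K-1<3^{1/(r-1)}L$.
\end{IEEEproof}

\section{Construction of Disjoint $\delta_s$-Cycles}\label{sec:pack}
In this section, we prove the first inequality of Theorem \ref{thm:lin}. We color most vertices so that each color class is nearly a $\delta_s$-cycle, and then repair the classes with reserved vertices. Put
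\[
k=\lceil4^{-1/(r-1)}L\rceil,\quad f=\frac1{4r},\quad D=\lfloor(1-f)d-d^{2/3}\rfloor,\quad b=\lfloor fd-d^{2/3}\rfloor .
\]
Note that $(1-f)^r\geq3/4$.

\subsection{Removing Vertices of Small Degree}
Split $[n]$ into $V_1$ and $V_2$ with $|V_2|=\lfloor fn\rfloor$. Repeatedly delete any vertex with at most $b$ remaining out-neighbors in $V_2$, and any vertex of $V_1$ with fewer than $D$ remaining out-neighbors in $V_1$. Let $U_1\subseteq V_1$ and $U_2\subseteq V_2$ be the sets that are left, and let $U=U_1\cup U_2$.

\begin{lemma}\label{lem:core}
For large $d$, w.h.p.\ at most $n/d$ vertices are deleted. Conditionally on $U$, one can select
\begin{enumerate}
\item for each $v\in U_1$, a uniform $D$-subset of $U_1\setminus\{v\}$ contained in $\X_v$;
\item for each $v\in U$, a uniform $(b+1)$-subset of $U_2\setminus\{v\}$ contained in $\X_v$.
\end{enumerate}
These selections and the edges from $U_2$ to $U_1$ are all independent, and each of those edges has probability $p$.
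\end{lemma}
\begin{IEEEproof}
If more than $n/d$ vertices are deleted, let $T$ consist of the first $\lceil n/d\rceil$ of them. Each $v\in T$ has too few out-neighbors in $V_1\setminus T$ or in $V_2\setminus T$. For fixed $T$, these events are independent, and each has probability $\exp(-\Omega(d^{1/3}))$ by the Chernoff bound. There are at most $(ed)^{|T|}$ choices of $T$, which proves the first claim.

The set $U$ is the unique maximal set satisfying the degree conditions. Conditioning on its value imposes those conditions on the vertices of $U$, together with an event that depends only on the edges leaving other vertices. The sets $\X_v\cap U_i$, $v\in U$, thus remain independent, and only their sizes are constrained. No condition concerns the edges from $U_2$ to $U_1$. Choosing uniform subsets of the required sizes completes the proof.
\end{IEEEproof}

\subsection{An Approximate Partition}
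\begin{lemma}\label{lem:color}
Let $d$ be large, and let $m\to\infty$ through multiples of $k$. Suppose that each of $m$ vertices makes $D$ independent uniform picks among the $m$ vertices. W.h.p., there is a coloring with $k$ equal classes in which all but $m^{0.55}$ vertices have at least $r$ picks of their own color.
\end{lemma}
\begin{IEEEproof}
For a coloring $c$ with equal classes, let $D_v(c)$ count the picks of $v$ that have the color of $v$. Put
\[
Z=\sum_cw(c),\qquad w(c)=\prod_v\binom{D_v(c)}r .
\]
Let $J$ be the size of the intersection of two independent uniform $r$-subsets of $[D]$. Put $g(t)=\E t^J$ and $\sigma=\E J=r^2/D$.

Suppose that two colorings $c,c'$ give the color pair $(i,j)$ to $t_{ij}m/k^2$ vertices. Then $0\leq t_{ij}\leq k$ and $\sum_{i,j}(1-t_{ij})=0$. Expanding each binomial coefficient as a sum over $r$-sets of picks gives
\[
\frac{\E[w(c)w(c')]}{\E w(c)\,\E w(c')}=\prod_{i,j}g(t_{ij})^{t_{ij}m/k^2}.
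\]
By Stirling's formula, the fraction of pairs with a given matrix $(t_{ij})$ is at most $m^{O(1)}\exp(-\frac m{k^2}\sum t_{ij}\log t_{ij})$. There are $m^{O(1)}$ matrices. Hence
\begin{equation}\label{eq:second}
\frac{\E Z^2}{(\E Z)^2}\leq m^{O(1)}\max_{(t_{ij})}\exp\Big(\frac m{k^2}\sum_{i,j}t_{ij}\log\frac{g(t_{ij})}{t_{ij}}\Big),
\end{equation}
where the terms with $t_{ij}=0$ are zero. We claim that
\begin{equation}\label{eq:point}
\log\frac t{g(t)}\geq(1-\sigma)\Big(1-\frac1t\Big),\qquad 0<t\leq k .
\end{equation}

For $t\leq100$, write $t=e^x$ and let $\psi(x)$ be the left side minus the right side. Then $\psi(0)=\psi'(0)=0$, and $\psi''(x)=(1-\sigma)e^{-x}-\operatorname{Var}_x(J)$, where the law of $J$ is tilted by $e^{xJ}$. This variance is at most $r^2100^r\Pr[J\geq1]/\Pr[J=0]=O(1/d)$. Thus $\psi$ is convex, and hence nonnegative, in this range.

For $100\leq t\leq k$, use $\Pr[J=j]=O(d^{-j})$ and $k^{j-1}d^{-j}=O(d^{(j-r)/(r-1)})$ to obtain
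\[
\frac{g(t)}t\leq\frac1{100}+o(1)+\frac{k^{r-1}}{\binom Dr}=\frac1{100}+\frac1{4(1-f)^r}+o(1)<\frac1e .
\]
This proves \eqref{eq:point}.

The sum in \eqref{eq:second} is now at most $(1-\sigma)\sum(1-t_{ij})=0$, so $\Pr[Z>0]\geq m^{-O(1)}$. Let $Y$ be the minimum over $c$ of the number of vertices with $D_v(c)<r$. Changing the picks of one vertex changes $Y$ by at most one. The bounded differences inequality gives
\[
m^{-O(1)}\leq\Pr[Y=0]\leq\exp(-2(\E Y)^2/m).
\]
Thus $\E Y=O(\sqrt{m\log m})$, and the same inequality gives $Y\leq m^{0.55}$ w.h.p.
\end{IEEEproof}

\subsection{Repairing the Classes}
\begin{IEEEproof}[Proof of the first inequality of Theorem \ref{thm:lin}]
Condition on $U$ as in Lemma \ref{lem:core}. Discard fewer than $k$ vertices of $U_1$ to leave a multiple $m$ of $k$. For each remaining vertex, couple its selected $D$-set with $D$ independent picks among these $m$ vertices, so that they disagree with probability $O(1/n)$. By Lemma \ref{lem:color}, w.h.p.\ we obtain $k$ classes of size $a=m/k$ in which all but at most $n^{0.6}$ vertices have $r$ out-neighbors in their own class. Call the exceptions \emph{roots}.

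Starting from the roots, expose the selected $(b+1)$-sets one at a time, to depth $H=\lceil(\log\log n)^2\rceil$. At each step, take $b$ unused vertices of the exposed set as children. At most $n^{0.6+o(1)}$ vertices are used in total. An exposed set contains two used vertices with probability at most $n^{-0.8+o(1)}$, so w.h.p.\ this never happens. We obtain disjoint complete $b$-ary trees of depth $H$, one at each root, whose other vertices lie in $U_2$.

Next, expose the edges from $U_2$ to $U_1$. Consider a tree whose root lies in a class $A$. Working upward from the leaves, call a nonroot vertex \emph{good} if its out-neighbors in $A$ and its good children together number at least $r$. The probabilities of being good at successive levels are the iterates, starting from zero, of the increasing function
\[
\Psi(x)=\Pr[\operatorname{Bin}(a,p)+\operatorname{Bin}(b,x)\geq r],
\]
where the two variables are independent. Put $\lambda=ap=(1+o(1))(1-f)d/k$. Then $\lambda=o(1)$ and $\lambda^{r-1}\geq(3-o(1))r!/d$.

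For $x\leq1/(d\log d)$ we have $bx=o(1)$. The inequality of arithmetic and geometric means gives
\begin{align*}
\Psi(x)&\geq(1-o(1))\frac{(\lambda+bx)^r}{r!}\\
&\geq(1-o(1))\frac r{r!}\Big(\frac r{r-1}\Big)^{r-1}\lambda^{r-1}bx\geq\Big(\frac{27}{16}-o(1)\Big)x .
\end{align*}
For $1/(d\log d)\leq x\leq d^{-1/2}$ we have $\Psi(x)=\Omega((\log d)^{-r})$, and for $x\geq d^{-1/2}$ we have $\Psi(x)=1-o(1)$. Hence, for large $d$, $\Psi(x)\geq3x/2$ on $[0,1/2]$. For $x\geq1/2$,
\[
1-\Psi(x)\leq\binom b{r-1}(1-x)^{b-r+1}\leq(1-x)^2 .
\]

Since $\Psi(0)$ is bounded away from zero as $n\to\infty$, the iterates pass $1/2$ after a bounded number of steps. They then converge doubly exponentially, and the $H$th iterate exceeds $1-1/n$. Thus w.h.p.\ all children of all roots are good.

Add to each class the good vertices of the trees rooted in it. The resulting $k$ sets are disjoint $\delta_s$-cycles. Together with \eqref{eq:KN} and Section \ref{sec:lin}, this proves Theorem \ref{thm:lin}.
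\end{IEEEproof}

\section{Lower Bound for Codelength of Nonlinear Codes}\label{sec:nonlin}
In this section, the alphabet is any set of size $q$. The out-degrees $d_v=|\X_v|$ are independent, and $q^{d_v}$ has bounded variance and mean at most $e^{(q-1)d}$. For a suitable constant $\Delta=\Delta(d)$, w.h.p.
\begin{equation}\label{eq:deg}
|\{v:d_v>\Delta\}|\leq\frac{\alpha_0n}8,\qquad\sum_vq^{d_v}\leq2e^{(q-1)d}n .
\end{equation}

Let $X$ be uniform on a set $\mathcal C$ of words of length $n$. The \emph{total correlation} of $S\subseteq[n]$ is $\sum_{s\in S}H(X_s)-H(X_S)$, where $H$ now denotes entropy. It does not decrease when coordinates are added. Call $S$ \emph{correlated} if its total correlation is at least
\[
\tau=2\left(\frac{\alpha_0}{4(\Delta+3)}\right)^2 .
\]
Call $\mathcal C$ \emph{$\xi$-free} if, for each $t\leq\Delta$, at most a fraction $\xi$ of the $t$-subsets of $[n]$ are correlated. The next lemma is a form of the pinning lemma of \cite{Mo,RT}.

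\begin{lemma}\label{lem:pin}
For each $\xi>0$ there is $K$ such that, for large $n$, every set of $q^K$ words has a $\xi$-free subset with at least two words.
\end{lemma}
\begin{IEEEproof}
Let $i_1,i_2,\ldots$ be independent uniform indices. Let $h_j$ be the average of $H(X_{i_{j+1}}\mid X_{i_1},\ldots,X_{i_j})$ over the indices. Then $\log q\geq h_0\geq h_1\geq\cdots\geq0$.

Choose $j$ uniformly from $\{0,\ldots,K-2\}$, and condition on the first $j$ indices and their symbols. The expected total correlation of the next $\Delta$ symbols is
\[
\E_j\sum_{l=0}^{\Delta-1}(h_j-h_{j+l})\leq\frac{\Delta^2\log q}{K-1}.
\]
The conditional law of $X$ is uniform on a subset. This subset is a single word with probability at most $q^{K-2}/q^K\leq1/4$. By Markov's inequality, some outcome has at least two words and an average total correlation of at most twice the displayed bound.

For large $n$, the $\Delta$ new indices are distinct with probability at least $1/2$. For this outcome and each $t\leq\Delta$, the fraction of correlated $t$-sets is therefore at most $4\Delta^2(\log q)/((K-1)\tau)$. This is at most $\xi$ for large $K$.
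\end{IEEEproof}

\begin{lemma}\label{lem:corr}
Assume \eqref{eq:deg} and the conclusion of Lemma \ref{lem:sparse}. Let $\mathcal C$ be a set of at least two words with a common codeword. Then there are at least $\alpha_0n/8$ vertices $v$ such that $d_v\leq\Delta$ and $\X_v$ is correlated.
\end{lemma}
\begin{IEEEproof}
Let $X,X'$ be independent and uniform on $\mathcal C$. They are distinct with probability at least $1/2$. In that case they differ on a $\delta_s$-cycle, by Lemma \ref{lem:diff}. Hence $\sum_v\Pr[X_v\neq X'_v]\geq\alpha_0n/2$. It follows that at least $\alpha_0n/8$ vertices satisfy both $\Pr[X_v\neq X'_v]\geq\alpha_0/4$ and $d_v\leq\Delta$.

Fix such a vertex. Let $\pi$ be the law of $X_{\X_v}$, let $\pi^\times$ be the product of its marginals, and let $\zeta$ be their total variation distance. By Lemma \ref{lem:diff}, $X_v$ is a function of $X_{\X_v}$. This function takes equal values at any two points of the support of $\pi$ at Hamming distance one.

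Couple $X_{\X_v}$ and $X'_{\X_v}$ with independent samples $Y$ and $Y'$ of $\pi^\times$, each coupling failing with probability $\zeta$. Change $Y$ into $Y'$ one coordinate at a time. Each of the $d_v+1$ resulting vectors has law $\pi^\times$, so it lies outside the support of $\pi$ with probability at most $\zeta$. If none of these failures occurs, then $X_v=X'_v$. Thus $\alpha_0/4\leq(\Delta+3)\zeta$. By Pinsker's inequality, the total correlation of $\X_v$ is at least $2\zeta^2\geq\tau$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:nonlin}]
Define $\xi$ by $\xi^{\alpha_0/8}=q^{-2e^{(q-1)d}}/8$, and take $K$ from Lemma \ref{lem:pin}. A code of length at most $n-K$ maps some $q^K$ words to one codeword. Outside an event of vanishing probability, Lemmas \ref{lem:pin} and \ref{lem:corr} then give an array with $M\leq q^K$ rows and columns $y_1,\ldots,y_n$, and a set $W$ of at least $\alpha_0n/8$ vertices of out-degree at most $\Delta$, such that
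\begin{enumerate}
\item the rows are distinct and form a $\xi$-free set;
\item each $y_v$ is obtained by applying one function, row by row, to the columns in $\X_v$;
\item $\X_v$ is correlated for each $v\in W$.
\end{enumerate}

We count these objects conditionally on out-degrees that satisfy \eqref{eq:deg}. The sets $\X_v$ are then independent uniform $d_v$-subsets of $[n]\setminus\{v\}$, and $d_v\leq n/2$. Fix $M$, $W$, and the multiplicity of each possible column. These multiplicities determine whether 1) holds, and we assume that it does.

Let $\varphi_v(y)$ be the probability that the conditions at $v$ hold when $y_v$ is replaced by $y$ and $\X_v$ by a uniform $d_v$-subset of $[n]$. It depends on the array only through the multiplicities. A given array satisfies 2) and 3) with probability at most $\prod_v2\varphi_v(y_v)$. Any $d_v$ columns determine at most $q^{q^{d_v}}$ columns $y$ as in 2). Hence
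\[
\sum_y\varphi_v(y)\leq q^{q^{d_v}}\xi^{\one\{v\in W\}}.
\]
Sum over the arrays, and then over $M$, the multiplicities, and $W$. The result is at most
\[
q^K(n+1)^{q^{q^K}}\cdot2^n\cdot2^n\cdot q^{2e^{(q-1)d}n}\,\xi^{\alpha_0n/8}=n^{O(1)}2^{-n},
\]
which tends to zero.
\end{IEEEproof}

\section{Comparison With Earlier Lower Bounds}\label{sec:comp}
\begin{IEEEproof}[Proof of Theorem \ref{thm:comp}]
1) Let $m=\lceil n/40\rceil$. For large $d$, the Chernoff bound and a union bound show that w.h.p.\ there are more than $2\delta_sn$ edges from $A$ to $A'$ for all disjoint $m$-sets $A,A'$. Every $\bar\G$ then has an edge from $A$ to $A'$. We show that every set $W$ of at least $n/2$ vertices contains a cycle of $\bar\G$ of length at most $2\log_2n+1$.

Let $T\subseteq W$ be inclusion-maximal among the sets of size at most $3m$ that have at most $|T|$ out-neighbors in $W\setminus T$. At least $m$ vertices of $W\setminus T$ receive no edge from $T$, so $|T|<m$. By maximality, every nonempty $S\subseteq W\setminus T$ with $|S|\leq2m$ has more than $|S|$ out-neighbors in $W\setminus(T\cup S)$. Thus every vertex of $W\setminus T$ reaches at least $2m$ vertices within $\log_2n$ steps inside $W$.

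The same holds for the reversed edges, with another exceptional set of size less than $m$. Take a vertex outside both sets. Choose disjoint $m$-sets among the vertices that it reaches and the vertices that reach it. An edge from the first set to the second closes a walk of length at most $2\log_2n+1$, which contains the required cycle.

Removing such cycles greedily gives at least $n/(5\log_2n)$ disjoint cycles. Each saves one transmission in the error-free problem, over any field.

2) Let $T$ contain no $\delta_s$-cycle, and let $h$ be feasible for the linear program. The vertices of $T$ can be added to $[n]\setminus T$ one at a time without increasing $h$. Hence $n=h([n]\setminus T)\leq h(\emptyset)+n-|T|$, which proves $\gamma(\G)\leq b_{\rm Sh}(\G)$.

We now construct a feasible $h$ from Lemmas \ref{lem:sparse} and \ref{lem:core}. For $T\subseteq U_1$, let $\Gamma(T)$ be the union of $T$ and the selected $D$-sets of its vertices. Put $t=\lfloor\alpha_0n/(2D+2)\rfloor$. If $|T|\leq2t$, then $\Gamma(T)$ has at most $\alpha_0n$ vertices and spans at least $D|T|$ edges. Hence $|\Gamma(T)|\geq D|T|/2\geq(r+1)|T|$. Define
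\begin{align*}
\Phi(S,T)&=|(S\cap U_1)\cup\Gamma(T)|-r|T|,\\
\varrho(S)&=\min\Big\{t,\ \min_{T\subseteq U_1,\,|T|\leq2t}\Phi(S,T)\Big\}.
\end{align*}
In this range $\Phi(S,T)\geq|T|$, so a minimizer has $|T|<t$ whenever $\varrho(S)<t$. The function $\varrho$ is monotone and increases by at most one per vertex. Also, $\varrho(\emptyset)=0$ and $\varrho([n])=t$.

If $\varrho(S)$ and $\varrho(S')$ are both less than $t$, with minimizers $T$ and $T'$, then $|T\cup T'|\leq2t$. Submodularity for this pair follows from
\[
\Phi(S\cup S',T\cup T')+\Phi(S\cap S',T\cap T')\leq\Phi(S,T)+\Phi(S',T').
\]
If either value equals $t$, it follows from monotonicity.

Finally, let $|\X_v\setminus S|\leq r-1$. We check that $\varrho(S\cup\{v\})=\varrho(S)$. This is clear if $v\notin U_1$ or $\varrho(S)=t$. Otherwise, take a minimizer $T$ for $S$. If $v\in T$, adding $v$ to $S$ does not change $\Phi(S,T)$. If $v\notin T$, adding $v$ to both sets enlarges the union by at most $r$ vertices, so $\Phi$ does not increase.

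Therefore $h(S)=n-t+\varrho(S)$ is feasible, and $b_{\rm Sh}(\G)\leq n-t$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
We considered random digraphs of large constant average degree over a fixed field. On these instances, no scalar linear code improves the saving of the $\delta_s$-cycle scheme of Kim and No by more than a factor $12^{1/(2\delta_s)}$. The large gap between the two sides of \eqref{eq:KN} is thus due to the lower bounds. We raised the lower bound to $n-O(1)$, and did so also for nonlinear codes over any fixed alphabet.

Several questions remain. Our constant for nonlinear codes is doubly exponential in $d$, and we do not know whether such codes can save more than $O(d^{1+1/(2\delta_s)})$ transmissions. Both lower bounds fix the alphabet before $n$ grows, so they do not determine the broadcast rate for unbounded packet sizes. Growing degrees and undirected random graphs are also left open.

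\end{document}
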